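# Logarithmic Regret with Polylogarithmic Communication over Erdős-Rényi Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much communication a network needs to attain logarithmic regret in distributed online optimization with strongly convex losses. Existing algorithms send $\Theta(T)$ messages per node over $T$ rounds, and any schedule fixed in advance needs $\Omega(T/\ln T)$ communication rounds. We show that communicating at random times is exponentially more efficient. For smooth losses with an interior optimum, chosen by an oblivious adversary, $O(\ln^2T)$ messages per node give the optimal expected regret $O(\ln T)$. This holds for Erdős-Rényi links over any connected graph, with gradient or two-points feedback. The same budget gives regret $O(\sqrt T\ln T)$ with one-point feedback. The budget is optimal: every protocol, including event-triggered protocols with unlimited message sizes, needs $\Omega(\ln^2T)$ messages per node even for regret $T^{0.99}$. For nonsmooth losses with general constraints, we prove that the optimal regret with $C$ messages per node is $1+T/C^2$ up to logarithmic factors.

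## 1 Introduction

In distributed online convex optimization, each node sees its own stream of losses but is judged on the losses of the whole network. Communication is therefore unavoidable, and it is often the most expensive resource.

Lei, Yi, Hong, Chen and Shi [1] studied the tradeoff between communication and regret over Erdős-Rényi networks. For strongly convex losses they recovered the centralized regret $O(\ln T)$ of [2], using a number of messages linear in $T$. Later lower bounds [4, 5] state that $C$ communication rounds force regret $\Omega(T/C)$, which suggests that nearly linear communication is necessary.

Those bounds treat the communication rounds as fixed in advance. We find the optimal tradeoff when the nodes may choose when to communicate.

### 1.1 The Framework

Let $\mathcal G$ be a known connected graph with $N\ge2$ nodes and diameter $D$. In each round, each edge is available independently with probability $p\in(0,1]$. A node sees which of its edges are available, and may use them or stay silent.

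An oblivious adversary fixes losses $f_{i,t}$ on a compact convex set $\mathcal K\subset\mathbb R^d$. In round $t$, node $i$ plays $x_{i,t}\in\mathcal K$, receives feedback about $f_{i,t}$, and then may send messages. With $x^*$ the minimizer of the total loss over $\mathcal K$, the regret of node $j$ is
$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(x_{j,t})-f_{i,t}(x^*)\big).$$

A protocol has *communication complexity* $C$ if, on every loss sequence, it sends at most $NC$ messages in expectation. Every signal from one node to another counts as a message. We write $\mathcal B$ for the Euclidean unit ball and $c$ for positive absolute constants that may change between occurrences. Throughout, $T\ge2$.

### 1.2 Main Results

**Algorithms:** The nodes update a common center only at the ends of long blocks. This costs a penalty proportional to the squared norm of the block's gradient sum. A large penalty means that the gradients within the block are positively correlated. One more exchange, at a uniformly random time in the block, lets the nodes exploit this correlation. The expected gain cancels the penalty.

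**Regret Bounds:** Table 1 shows the dependence on $T$. For smooth losses with an interior optimum, the optimal regret is $Te^{-\Theta(\sqrt C)}$ until it becomes logarithmic at $C=\Theta(\ln^2T)$. In general it is $\tilde\Theta(1+T/C^2)$.

| Losses and feedback | Regret in [1], with $C=\Theta(T)$ | Regret here | $C$ here | $C$ needed for this regret |
|---|---|---|---|---|
| Smooth, interior; full or two-points | $O(\ln T)$ | $O(\ln T)$ | $O(\ln^2T)$ | $\Omega(\ln^2T)$ |
| Smooth, interior; one-point | $\tilde O(T^{2/3})$ | $O(\sqrt T\ln T)$ | $O(\ln^2T)$ | $\Omega(\ln^2T)$ |
| General; full or two-points | $O(\ln T)$ | $O(\ln^4T)$ | $O(\sqrt T)$ | $\Omega(\sqrt T/\ln^2T)$ |

Table 1: Regret and communication complexity for strongly convex losses. The bounds of [1] do not assume smoothness or an interior optimum.

### 1.3 Related Work

Logarithmic distributed regret goes back to [3]. Wan et al. [4] nearly optimized its dependence on the spectral gap and extended the $\Omega(T/C)$ bound of [5]. Recent methods [6, 7] reduce the size of messages by compression. We reduce their number, and know of no earlier logarithmic regret bound for adversarial losses with polylogarithmic communication.

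Random update times are a classical tool against oblivious adversaries [8, 9]. The closest result is that of Sherman and Koren [10]. They obtain regret $\tilde O(T/S^2)$ for strongly convex losses with $S$ switches, for a single learner who sees every loss in full. Communication tradeoffs for experts appear in [11], and batched adversarial bandits in [12].

We borrow several tools. Interleaving independent learners comes from [13], and restarting at an averaged iterate from [14]. The convex extension in Section 2 is from [15]. Algorithm 2 is related to the online Newton methods with restarts in [15, 16]. The comparison of dyadic windows in Lemma 2 resembles arguments for stationary sequences [17]. The lower bounds use the running-mean adversary of [18] and the random-sign constructions of [9, 10].

## 2 Full Information Feedback

Here a node needs only the value and one subgradient of its loss at the point it plays.

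**Assumption 1.** *Each $f_{i,t}$ is $\alpha$-strongly convex and $L$-Lipschitz on $\mathcal K$, and observed subgradients have norm at most $L$.*

It follows that $\operatorname{diam}\mathcal K\le R:=2L/\alpha$.

**Assumption 2.** *Each $\nabla f_{i,t}$ is $\beta$-Lipschitz, and $x^*\in\mathcal K_r:=\{x:x+r\mathcal B\subseteq\mathcal K\}$ for a known $r>0$.*

**Assumption 3.** *We have $r_0\mathcal B\subseteq\mathcal K$ for some $r_0>0$, and $|f_{i,t}|\le B$ on $\mathcal K$.*

Ridge regression with bounded data on a sufficiently large ball satisfies all three assumptions.

Fix a breadth-first spanning tree of $\mathcal G$. In an *exchange*, local arrays are summed up the tree and the root's answer is passed back down. Each of the $2(N-1)$ messages is sent as soon as it is ready and its edge is available. Put
$$\tau_0=2\left\lceil\frac{2D+8\ln(4N)}{p}\right\rceil .$$

Time is cut into *slots* of $\tau\ge\tau_0$ rounds, which are shared among several copies of an algorithm. A slot assigned to a copy is a *step* of that copy. In step $k$, node $i$ records a vector $g_{i,k}$, and we write $g_k=\frac1N\sum_i g_{i,k}$. Steps are numbered within a block, and $g_k=0$ outside it.

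For smooth losses, set
$$G=2L,\qquad \kappa=\frac\beta\alpha+\frac{G}{\alpha r},\qquad m=\lceil96\kappa\rceil .$$
Each copy runs $m(J+2)$ blocks of $2^J$ steps, for $J=0,1,\dots$ in turn. Let $h_b$ be the length of block $b$, and let $t_b=h_1+\dots+h_b$.

There are four copies. Copies 1 and 2 play block $b$ on alternate slots, and then copies 3 and 4 do the same. Each copy thus has an idle slot after every step, and a *gap* of at least $2h_b$ idle slots after block $b$.

---

**Algorithm 1** Gradient descent with one random exchange per block

---

Input: block length $h=h_b=2^J$ and step size $\eta=1/(\alpha t_b)$. The root has announced a center $z\in\mathcal K_r$ and a fresh uniform index $s\in\{1,\dots,h\}$. The first center is fixed in advance.

1. In step $k$, node $i$ tosses a private fair coin. On heads it plays $z$ and sets $g_{i,k}$ to twice its average gradient over the slot. On tails it plays $z+v_k$ and sets $g_{i,k}=0$. By default $v_k=0$.
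2. If $s<h$, an exchange in the idle slot after step $s$ computes
$$A_l=2^{-l}\sum_{s-2^l<k\le s}g_k,\qquad l=0,\dots,J.$$
Each node that receives these vectors in time uses, for $k>s$,
$$v_k=-4\eta h\sum_{l\le J:\ 2^l\ge k-s}w_lA_l,\qquad w_l=2-\frac{l+1}{J+1}.\tag{1}$$
3. An exchange in the gap gives the root $S=\sum_kg_k$. The root announces the next center $\Pi_{\mathcal K_r}(z-\eta S)$ and the next index.

An exchange is abandoned when its slot or gap ends. A node that misses an announcement plays a fixed point during the next block and flags its reports. If a report is flagged or missing, the root issues no vectors in line 2, and keeps the old center in line 3.

---

**Theorem 1** (Smooth losses). *Let Assumptions 1 and 2 hold, and let $\tau_0\le\tau\le T$. Algorithm 1 has communication complexity at most $c\kappa\ln^2(eT/\tau)$, and for every node $j$,*
$$\mathbb E[\mathsf{Reg}(j,T)]\le cN\tau\frac{G^2}{\alpha}\big(\ln(eT/\tau)+\kappa\big).$$
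*Each message contains $O(d\ln T)$ numbers.*

Taking $\tau=\tau_0$ gives regret $O(p^{-1}N(D+\ln N)\ln T)$ with $O(\ln^2T)$ messages per node. On the complete graph, the bound of [1] is $O(p^{-1}N^{3/2}\ln T)$ with about $pNT$ messages per node. Longer slots give regret $NTe^{-\Omega(\sqrt C)}$ for smaller budgets $C$.

We now drop Assumption 2. Moving near a kink costs loss to first order, so the nodes must learn in which directions they can afford to move.

First we extend the losses to $\mathbb R^d$. Under Assumption 3, let $\pi(x)=\min\{t\ge1:x\in t\mathcal K\}$. For a loss $f$, put $f^0=f-\frac\alpha2\|\cdot\|^2$ and $A=B+4LR$, and define
$$\tilde f(x)=\pi(x)f^0\!\left(\frac{x}{\pi(x)}\right)+A(\pi(x)-1)+q(x),\qquad q(x)=\alpha\max_{\|y\|\le R}\Big(\langle x,y\rangle-\tfrac12\|y\|^2\Big).\tag{2}$$
"Playing $x$" now means playing $x/\pi(x)$. By Lemma 3, this costs at most $\tilde f(x)$ and reveals a subgradient of $\tilde f$ at $x$ of norm at most $L'=5L+2A/r_0$.

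Set $G=2L'$. Two copies use alternate slots, and each exchange takes place in the next idle slot. A copy runs phases $h=1,2,4,\dots$. Phase $h$ consists of $h$ blocks of $h$ steps and uses
$$\Lambda=\frac{\alpha h^2}{16},\qquad\lambda=\frac{\Lambda}{128\,d\ln(1+h)},\qquad\varrho=\frac{20dGh}{\lambda}.\tag{3}$$

---

**Algorithm 2** One phase for general strongly convex losses

---

The phase is divided into epochs. An epoch with anchor $o\in\mathcal K$ starts from $z=a=o$ and $P=\lambda I$, and uses $\mathcal K^o=\mathcal K\cap(o+\varrho\mathcal B)$. The first anchor is the average block center of the previous phase, or $0$ in the first phase. In each block:

1. The root announces $z$, $M=\frac{\lambda\varrho}{5}P^{-1}$, and a fresh uniform $s\in\{1,\dots,h\}$. If $s<h$, an exchange after step $s$ gives $g_s$ to all nodes.
2. In step $k$, node $i$ draws $\xi_{i,k}$ uniformly from $\mathcal B$ and tosses a fair coin.
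   - On heads it plays $z+M\xi_{i,k}$ and sets $g_{i,k}$ to twice its average subgradient over the slot.
   - On tails it sets $g_{i,k}=0$. It plays $z$ if $k\le s$, and $z+M\zeta$ otherwise. Here $\zeta$ has density $1-\langle\zeta,g_s\rangle/G$ relative to the uniform law on the unit sphere.
3. A final exchange gives the root $S=\sum_kg_k$ and $H=\frac1{4\varrho N}\sum_{i,k}g_{i,k}\xi_{i,k}^\top$. The root sets
$$P^+=P+H+H^\top+U,\qquad z^+=\arg\min_{x\in\mathcal K^o}\Big\{\langle S,x-z\rangle+\tfrac12\|x-z\|_{P^+}^2\Big\},$$
where $U\succeq0$ raises every eigenvalue below $\lambda$ to $\lambda$.
4. With sums over the blocks of this epoch so far, let
$$\Psi(x)=\Lambda(x-o)+\sum_b\big(S_b+H_b(x-z_b)\big),\qquad\nu=\sum_b\operatorname{tr}U_b.$$
The root finds $a\in\mathcal K$ with $\langle\Psi(a),u-a\rangle\ge0$ for all $u\in\mathcal K$. If $\|a-o\|\ge\varrho/2$ or $\nu\ge\Lambda/2$, it starts a new epoch with anchor $a$. Otherwise it continues with $(z^+,P^+)$.

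A node that misses an exchange plays $0$ and stays silent from then on.

---

Line 4 is a strongly monotone affine variational inequality, as the proof shows.

**Theorem 2** (General losses). *Let Assumptions 1 and 3 hold, and let $\tau_0\lceil2\log_2T\rceil\le\tau\le T$. Algorithm 2 has communication complexity at most $c\sqrt{T/\tau}$, and for every node $j$,*
$$\mathbb E[\mathsf{Reg}(j,T)]\le cN\tau d^4\frac{G^2}{\alpha}\ln^3T.$$
*Each message contains $O(d^2)$ numbers.*

For a fixed network and problem class, varying $\tau$ gives regret $\tilde O(1+T/C^2)$.

## 3 One-point Bandit Feedback

Now a node observes only the loss of the point it plays. In each round of a heads step in Algorithm 1, node $i$ plays $z+\delta\omega$ for a fresh uniform unit vector $\omega$. It replaces its gradient by the estimator $\frac d\delta f_{i,t}(z+\delta\omega)\omega$ of [19]. An offset $v_k$ of norm above $r/2$ is replaced by zero.

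**Theorem 3** (One-point feedback). *Let Assumptions 1–3 hold. Take $G=4L$, $\delta=T^{-1/4}\sqrt{\ln T}$ and $\tau=\lceil32d^2B^2L^{-2}\sqrt T\rceil$. As $T\to\infty$ with the other parameters fixed, every node has expected regret $O(\sqrt T\ln T)$, and the communication complexity is $O(\ln^2T)$.*

This matches, up to logarithms, the centralized rate for smooth strongly convex bandits [20, 21].

## 4 Two-points Bandit Feedback

Now a node observes two values per round. As in [1], its regret is measured by the average network loss at its two query points. We replace a gradient of $f$ at $x$ by the estimator of [20],
$$\frac d{2\delta}\big(f(x+\delta\omega)-f(x-\delta\omega)\big)\omega .$$
In Algorithm 1 take $\delta=r/(2T)$. In Algorithm 2 take $\delta=L'/(\alpha T)$, apply the estimator to $\tilde f-q$, and add the known gradient of $q$.

**Theorem 4** (Two-points feedback). *Theorems 1 and 2 hold with two-points feedback when $G$ is multiplied by $d$.*

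## 5 Lower Bounds

The next two theorems hold on every network and for every protocol. The protocol may use full information, shared randomness and messages of any size. It may also choose transmission times from the data, so that silence carries information. We take $\mathcal K=[-2,2]$, $\alpha=r=1$ and $L=5$, and the losses are bounded by an absolute constant.

**Theorem 5** (Quadratic losses). *There is an absolute constant $c_0$ with the following property. If $C\ge1$ and $e^{c_0\sqrt C}\le T$, then every protocol of communication complexity $C$ has*
$$\max_j\mathbb E[\mathsf{Reg}(j,T)]\ge NTe^{-c_0\sqrt C}$$
*on some sequence of quadratic losses satisfying Assumptions 1–3 with $\beta=1$.*

**Theorem 6** (Ill-conditioned losses). *If $1\le C\le\sqrt T/55$, then every protocol of communication complexity $C$ has*
$$\max_j\mathbb E[\mathsf{Reg}(j,T)]\ge cNT/C^2$$
*on some loss sequence satisfying Assumptions 1–3 with $\beta=111C$.*

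With the other problem parameters fixed, Theorems 1, 2 and 6 show that polylogarithmic regret takes $\tilde\Theta(\min\{\beta/\alpha,\sqrt T\})$ messages per node when the optimum is interior.

Unpredictable timing is essential even for quadratic losses. Suppose that $C$ communication rounds are fixed in advance, cutting time into intervals of lengths $\ell_0,\dots,\ell_C$. In the setting of Appendix D, take $\phi(x)=x^2/2$ and let $y_t$ be an independent sign on each interval. A node without data has nonnegative expected loss, so its expected regret is at least $N\sum_b\ell_b^2/(2T)\ge NT/(2C+2)$.

## 6 Conclusions

For smooth strongly convex losses with an interior optimum, $\Theta(\ln^2T)$ messages per node are necessary and sufficient for logarithmic regret. For general strongly convex losses, polylogarithmic regret takes $\tilde\Theta(\sqrt T)$ messages per node.

The guarantees concern expected regret against an oblivious adversary and are not high-probability bounds. The nonsmooth one-point tradeoff remains open, as do the best powers of $d$ and $\ln T$ in Theorem 2.

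# Supplementary Material

## A Proofs of Section 2

Fix a node $j$ and a copy, and write $u=x^*$. Let $F_k$ be the average of the $N\tau$ losses of step $k$, using extended losses for Algorithm 2. It suffices to bound the copy's regret against $u$ on the $F_k$, multiply by $N\tau$, and add over copies. A final incomplete slot costs at most $N\tau LR$.

In the analysis we complete the last block or phase with the loss $q(x)-\alpha\langle u,x\rangle$. On $\mathcal K$ it equals $\frac\alpha2\|x-u\|^2$ up to a constant. It is minimized at $u$, so adding it cannot decrease regret. In these steps every node records its exact gradient at the point it would play on heads, and this gradient has norm at most $G$.

Given the past at the start of a block that every node enters with the current announcement, the records of different steps are independent. They are also independent of $s$, and $\|g_{i,k}\|\le G$.

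### A.1 Preliminary Lemmas

**Lemma 1.** *An exchange is unfinished after $n\tau_0$ rounds with probability at most $2^{-n}$.*

**Proof.** Imagine a token leaving each node and moving toward the root whenever its next edge is available. The upward pass ends when the last token arrives, because the next available time of an edge is monotone in the arrival time.

A token needs at most $D$ successes in independent trials of probability $p$. By the Chernoff bound, it is still traveling after $\tau_0/2$ rounds with probability at most $e^{-p\tau_0/16}\le1/(4N)$. The same bound holds for each path in the downward pass. Thus, from any intermediate state, the exchange finishes within $\tau_0$ rounds with probability at least $1/2$. □

**Lemma 2.** *Let $h=2^J$ and $48\beta\eta h(J+1)\le1$. For any vectors $g_1,\dots,g_h$ with sum $S$, the offsets $v_k=v_k(s)$ in (1) satisfy*
$$\frac1h\sum_{s=1}^h\sum_{k=s+1}^h\Big(\langle g_k,v_k\rangle+\frac\beta2\|v_k\|^2\Big)\le-2\eta\|S\|^2+8\eta\sum_k\|g_k\|^2.$$

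**Proof.** For $s\in\mathbb Z$, let $W_l(s)=\sum_{s-2^l<k\le s}g_k$, and put
$$V_l=2^{-l}\sum_{s\in\mathbb Z}\|W_l(s)\|^2=\sum_{k,k'}\big(1-2^{-l}|k-k'|\big)_+\langle g_k,g_{k'}\rangle .$$
Then $V_0=\sum_k\|g_k\|^2$ and $\|S\|^2=2V_{J+1}-V_J\le2V_{J+1}$. Splitting each window in half gives
$$V_{l+1}-V_l=2^{-l}\sum_{s=1}^{h}\langle W_l(s),W_l(s+2^l)\rangle .$$
By summation by parts, the linear terms in the lemma equal
$$-4\eta\sum_{l=0}^Jw_l(V_{l+1}-V_l)=-4\eta\Big(V_{J+1}-2V_0+\frac1{J+1}\sum_{l=0}^JV_l\Big).\tag{A.1}$$

For the quadratic terms, we use $w_l\le2$ and $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$ to get
$$\sum_{k>s}\|v_k\|^2\le64\eta^2h^2\sum_{l,l'}2^{\min(l,l')}\|A_l\|\|A_{l'}\|\le384\eta^2h^2\sum_l2^l\|A_l\|^2.$$
After averaging over $s$, these terms contribute at most $192\beta\eta^2h\sum_{l\le J}V_l$. The last sum in (A.1) absorbs this amount. □

**Lemma 3.** *The function $\tilde f$ in (2) equals $f$ on $\mathcal K$ and satisfies $\tilde f(x)\ge f(x/\pi(x))$. The function $\tilde f-q$ is convex. A subgradient of $\tilde f$ at $x$, of norm at most $L'$, can be computed from the feedback at $x/\pi(x)$. With $\bar x=\Pi_{R\mathcal B}(x)$,*
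$$\tilde f(v)\ge\tilde f(x)+\langle\nabla\tilde f(x),v-x\rangle+\frac\alpha2\|v-\bar x\|^2\qquad(v\in\mathcal K).\tag{A.2}$$

**Proof.** The first two claims hold because $|f^0|\le A$, and because $q$ increases along rays and equals $\frac\alpha2\|\cdot\|^2$ on $\mathcal K$.

Let $y=x/\pi(x)$ and $g=\nabla f(y)-\alpha y$, so that $\|g\|\le3L$. Put $\theta=f^0(y)-\langle g,y\rangle+A\in[0,2A]$. Convexity of $f^0$ gives
$$(\tilde f-q)(x')\ge\langle g,x'\rangle+\theta\pi(x')-A\qquad(x'\in\mathbb R^d),$$
with equality at $x'=x$. The function $\pi$ is convex and $1/r_0$-Lipschitz. Hence $\tilde f-q$ is convex, with subgradient $g+\theta\nabla\pi(x)$ at $x$. Finally, $\nabla q(x)=\alpha\bar x$ has norm at most $2L$, and $q$ satisfies (A.2) with equality. □

### A.2 Proof of Theorem 1

A block of length $h=2^J$ with $J\ge1$ has $t_b\ge m(J+1)h/2$. Therefore
$$\eta h(J+1)\le\frac1{48\alpha\kappa}.$$
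So Lemma 2 applies, and $\|v_k\|\le8\eta h(J+1)G\le r/6$. In particular, all plays are feasible.

Only lengths $2^J\le T/\tau+1$ occur. There are thus $O(m\ln^2(eT/\tau))$ blocks with at most two exchanges each, which proves the communication bound.

Call a block *good* if every node receives its announcement and the root receives its final sum. This depends only on the links during the gaps of this copy, and we condition on those links.

Consider a good block, given the past. Node $j$ receives the vectors of line 2 with some probability $\chi\ge1/2$, independently of $s$ and the records. For $k>s$, the offset $v_k$ is independent of the coins of step $k$, and $\mathbb Eg_k=\nabla F_k(z)$. By smoothness and Lemma 2, the node's expected loss exceeds $\sum_kF_k(z)$ by at most
$$\frac\chi2\,\mathbb E\sum_{k>s}\Big(\langle g_k,v_k\rangle+\frac\beta2\|v_k\|^2\Big)\le-\frac\eta2\mathbb E\|S\|^2+4\eta\,\mathbb E\sum_k\|g_k\|^2.\tag{A.3}$$
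This bound also holds for $h=1$, where the left side is zero.

By strong convexity, the expected regret of a good block $b$ is therefore at most $\mathbb E\Delta_b+4\eta_bh_bG^2$, where
$$\Delta_b=\langle S_b,z_b-u\rangle-\frac{\alpha h_b}2\|z_b-u\|^2-\frac{\eta_b}2\|S_b\|^2 .$$
In a bad block the center does not move, and we set $S_b=0$. Its regret is at most $\Delta_b+4h_bL^2/\alpha$.

Since $u\in\mathcal K_r$ and projection is nonexpansive,
$$\Delta_b\le\frac{\alpha t_{b-1}}2\|z_b-u\|^2-\frac{\alpha t_b}2\|z_{b+1}-u\|^2 .$$
With $t_0=0$, this gives $\sum_b\Delta_b\le0$. Also $\sum_b\eta_bh_b\le c\ln(eT/\tau)/\alpha$.

By Lemma 1, block $b$ is bad with probability at most $4^{-h_{b-1}}+4^{-h_b}\le2\cdot2^{-h_b}$, where the first term is absent for $b=1$. The expected number of steps in bad blocks is thus at most
$$2m\sum_{J\ge0}(J+2)2^J2^{-2^J}\le cm.$$
Adding these bounds proves the theorem. □

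### A.3 Proof of Theorem 2

There are $O(\sqrt{T/\tau})$ blocks, which gives the communication bound. By Lemma 1, some exchange fails with probability at most $1/T$. Up to an additive $2NLR$, we may therefore analyze the run in which all exchanges succeed.

**Step 1: one block.** Condition on the past. Put $F=\sum_kF_k$ and $x=z+M\xi$, with $\xi$ uniform in $\mathcal B$. Define
$$\bar S=\mathbb ES=\mathbb E\nabla F(x),\qquad\bar H=\mathbb EH=\frac{\mathbb E[\nabla F(x)\xi^\top]}{4\varrho},$$
$$\Gamma=\mathbb E\langle\nabla F(x),x-z\rangle=\frac{4\lambda\varrho^2}5\operatorname{tr}(P^{-1}\bar H).$$
Boundedness and independence of the records give
$$\|H\|_F\le\frac{hG}{4\varrho}\le\frac\lambda4,\qquad\mathbb E\|H-\bar H\|_F^2\le\frac{hG^2}{16\varrho^2}.\tag{A.4}$$

Let $\varepsilon(x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$. By (A.2), $\varepsilon(x)\ge\frac{\alpha h}2\|z-\bar x\|^2$. By Jensen's inequality, $\mathbb E\varepsilon(x)\le\Gamma$. Applying (A.2) at $u$ yields
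$$F(u)\ge F(z)+\langle\nabla F(x),u-z\rangle+\frac{\alpha h}4\|u-z\|^2-2\varepsilon(x).$$
For $a\in\mathcal K^o$, the weight $1+\langle\xi,a-z\rangle/(4\varrho)$ lies in $[1/2,3/2]$ and has mean one. Averaging with this weight gives, for all $a\in\mathcal K^o$ simultaneously,
$$F(z)-F(u)\le\langle\bar S+\bar H(a-z),z-u\rangle+3\Gamma-\frac{\alpha h}4\|z-u\|^2.\tag{A.5}$$

Next we bound the loss actually played. Let $\psi_k(\xi)=F_k(z+M\xi)$ and $\Gamma_k=\mathbb E\langle\nabla\psi_k(\xi),\xi\rangle\ge0$, so that $\sum_k\Gamma_k=\Gamma$. Convexity gives $\mathbb E\psi_k(\xi)\le F_k(z)+\Gamma_k$. For $\zeta$ uniform on the sphere, the divergence theorem gives
$$\mathbb E\psi_k(\zeta)=\mathbb E\psi_k(\xi)+\frac{\Gamma_k}d,\qquad\mathbb E[\psi_k(\zeta)\zeta]=\frac{M\,\mathbb Eg_k}{d}.$$
Since $M=4dGhP^{-1}$, averaging over $s$ and the coins shows that
$$\begin{aligned}\mathbb E[\text{block loss}]&\le F(z)+2\Gamma-2\sum_{s<k}(\mathbb Eg_s)^\top P^{-1}\mathbb Eg_k\\&\le F(z)+2\Gamma-\mathbb E[S^\top P^{-1}S]+\frac{hG^2}\lambda .\end{aligned}\tag{A.6}$$

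**Step 2: bounding $\Gamma$.** For smooth convex $\psi$, integration by parts gives
$$\mathbb E[\nabla\psi(\xi)\xi^\top]=\tfrac12\mathbb E[(1-\|\xi\|^2)\nabla^2\psi(\xi)]\succeq0.$$
By mollification, the left side is symmetric positive semidefinite for every Lipschitz convex $\psi$. Hence so is $P^{-1}\bar H$, and
$$\operatorname{tr}(\bar H^\top P^{-1}\bar H)\le\|\bar H\|\operatorname{tr}(P^{-1}\bar H)\le\frac\lambda4\operatorname{tr}(P^{-1}\bar H).$$

Put $X=P^{-1/2}(H+H^\top)P^{-1/2}$ and $Y=\operatorname{tr}X-\|X\|_F^2$. We have $\|X\|_F^2\le\frac4\lambda\operatorname{tr}(H^\top P^{-1}H)$. With (A.4), this gives $\mathbb EY\ge\operatorname{tr}(P^{-1}\bar H)-hG^2/(4\lambda^2\varrho^2)$, that is,
$$5\Gamma\le4\lambda\varrho^2\,\mathbb EY+\frac{hG^2}\lambda.\tag{A.7}$$

Since $\|X\|\le1/2$, we have $\ln\det(I+X)\ge Y$. Adding $U$ raises the log-determinant by at least $\operatorname{tr}U/\lambda$. Also $P\preceq\lambda(1+h)I$ throughout the phase. Over any epoch, therefore, $\sum_bY_b+\nu/\lambda\le d\ln(1+h)$. By (3),
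$$4\lambda\varrho^2\sum_bY_b\le\frac{\Lambda\varrho^2}{32}-4\varrho^2\nu.\tag{A.8}$$

**Step 3: one epoch.** Each $\|U_b\|\le\lambda/2$. The stopping rule therefore keeps $\|\sum_bU_b\|\le\Lambda$, including in the epoch's last block. Since
$$\sum_b(H_b+H_b^\top)=P^+-\lambda I-\sum_bU_b\succeq-\Lambda I,$$
the map $\Psi$ is $\Lambda/2$-strongly monotone. So $a$ exists and is unique.

Comparing two consecutive variational inequalities shows that one block moves $a$ by at most
$$\frac2\Lambda\|S+H(a-z)\|\le\frac{3hG}\Lambda\le\frac\varrho2 .$$
By induction, $a\in\mathcal K^o$ throughout the epoch. From now on $a$ denotes its final value.

The definition of $z^+$, together with $P^+\succeq P/2$ and $\|a-z\|\le2\varrho$, gives in each block
$$\langle S+H(a-z),z-a\rangle\le\tfrac12\|a-z\|_P^2-\tfrac12\|a-z^+\|_{P^+}^2+S^\top P^{-1}S+2\varrho^2\operatorname{tr}U.\tag{A.9}$$
The variational inequality gives
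$$\sum_b\langle S_b+H_b(a-z_b),a-u\rangle\le\frac\Lambda2\big(\|u-o\|^2-\|u-a\|^2-\|a-o\|^2\big).\tag{A.10}$$

Summed over the epoch, the inner products in (A.5) exceed their versions with $S_b,H_b$ by $\sum_b\mu_b+\langle a-o,Z\rangle$, where
$$\mu_b=\langle\bar S_b-S_b+(\bar H_b-H_b)(o-z_b),z_b-u\rangle,\qquad Z=\sum_b(\bar H_b-H_b)^\top(z_b-u).$$
We use $\langle a-o,Z\rangle\le\frac\Lambda4\|a-o\|^2+\|Z\|^2/\Lambda$ and $\lambda\le\Lambda/4$. Writing $F^b$ for the loss of block $b$, (A.5) and (A.8)–(A.10) give the pathwise bound
$$\begin{aligned}&\sum_b\Big(F^b(z_b)-F^b(u)-3\Gamma_b-S_b^\top P_b^{-1}S_b+4\lambda\varrho^2Y_b+\frac{\alpha h}4\|z_b-u\|^2-\mu_b\Big)\\&\qquad\le\frac\Lambda2\big(\|u-o\|^2-\|u-a\|^2\big)+\frac{\|Z\|^2}\Lambda+\Big[\frac{\Lambda\varrho^2}{32}-\frac\Lambda8\|a-o\|^2-2\varrho^2\nu\Big].\end{aligned}\tag{A.11}$$
The bracket is nonpositive whenever the stopping rule has fired. In the last epoch of the phase it is at most $\Lambda\varrho^2/32$.

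**Step 4: summation.** Each $\mu_b$ has conditional mean zero. The epoch containing a block is known before the block starts, so the cross terms in $\|Z\|^2$ also have mean zero. By (3),
$$\Lambda\varrho^2=6400\cdot128^2\,d^4\ln^2(1+h)\,G^2/\alpha\ge G^2/\alpha .$$
Hence (A.4) gives
$$\frac1\Lambda\mathbb E\sum_{\text{epochs}}\|Z\|^2\le\frac{hG^2}{16\Lambda\varrho^2}\sum_b\mathbb E\|z_b-u\|^2\le\frac{\alpha h}8\sum_b\mathbb E\|z_b-u\|^2 .$$

Let $o_1$ be the phase's first anchor and $\bar z$ its average center. Convexity gives $\frac{\alpha h}8\sum_b\|z_b-u\|^2\ge2\Lambda\|\bar z-u\|^2$. Now sum (A.11) over the epochs and apply (A.6) and (A.7). The expected regret of the phase is at most
$$\frac\Lambda2\mathbb E\|u-o_1\|^2-2\Lambda\,\mathbb E\|u-\bar z\|^2+\frac{\Lambda\varrho^2}{32}+\frac{2h^2G^2}\lambda .$$

The next phase starts at $\bar z$ with parameter $4\Lambda$. The first two terms therefore telescope to at most $\alpha R^2/32$. The other two are at most $cd^4\ln^2(1+h)G^2/\alpha$. There are $O(\ln T)$ phases, which proves the theorem. □

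## B Proofs of Section 3

*Proof of Theorem 3.* For large $T$ we have $\delta\le r/2$ and $\tau_0\le\tau\le T$. By [19], the estimator is unbiased for the gradient of $\hat f(x)=\mathbb Ef(x+\delta\xi)$, with $\xi$ uniform in $\mathcal B$. On $\mathcal K_{r/2}$, the function $\hat f$ has the same constants $\alpha,\beta,L$ as $f$.

Smoothing and the perturbed plays each change an expected loss by at most $\beta\delta^2/2$. Their total cost is $O(\delta^2T)=O(\sqrt T\ln T)$.

We use the following inequality of Pinelis [22]. The average of $n$ independent centered Euclidean vectors of norm at most $a$ exceeds $t$ in norm with probability at most $2e^{-nt^2/(2a^2)}$. Taking $n=\tau$, $a=2dB/\delta$ and $t=L$ gives $\mathbb P(\|g_{i,k}\|>4L)\le2T^{-4}$.

Thus, outside an event of probability $O(T^{-3})$, all records have norm at most $G$ and no offset is discarded. Records and offsets always have norm $O(T^{1/4})$. The exceptional event therefore changes the sum of the bounds (A.3) by $o(1)$. The rest of the proof of Theorem 1 applies to the smoothed losses and gives regret $O(\tau\ln T)$. Since $\kappa$ does not depend on $T$, the communication complexity is $O(\ln^2T)$. □

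## C Proofs of Section 4

*Proof of Theorem 4.* The estimator is unbiased for the gradient of the smoothed function, and its norm is at most $d$ times the Lipschitz constant.

For Algorithm 1, smoothing preserves $\alpha,\beta,L$ on $\mathcal K_{r/2}$, and all queries are feasible. For Algorithm 2, one value of $\tilde f-q$ requires one value of $f$ in $\mathcal K$. The smoothed version of $\tilde f-q$ is convex, so adding $q$ preserves (A.2).

Both proofs therefore apply to the smoothed losses. Smoothing and displacing the queries cost $O(NTL\delta)$ and $O(NTL'\delta)$ respectively. Each is $O(NG^2/\alpha)$. □

## D Proofs of Section 5

Give $\lfloor N/2\rfloor$ nodes a fixed loss $\phi$. Give each other node the loss $\phi(x)-\frac N{\lceil N/2\rceil}y_tx$, where $|y_t|\le1$. The average network loss is then $\phi(x)-y_tx$. For the functions $\phi$ used below, $|x^*|\le1$.

We draw the sequence $(y_t)$ at random before play. Among the nodes with fixed loss, some node $j$ receives at most $3C$ messages in expectation. It suffices to bound its regret averaged over $(y_t)$.

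Condition on the links and on the protocol's randomness. The actions of $j$ are then determined by the messages it has received and their arrival times. The bounds below are affine in the expected number of these messages, so the conditioning can be removed by averaging.

*Proof of Theorem 5.* Take $\phi(x)=x^2/2$, so that regret is the same as for the losses $\frac12(x-y_t)^2$. For an integer $Q$ chosen below, use $n=2^Q$ segments of $\ell=\lfloor T/n\rfloor$ rounds, with a constant value $y_b$ on segment $b$.

Set $y_1=0$. For $i=0,\dots,Q-1$, phase $i$ consists of the segments $2^i<b\le2^{i+1}$. Let $\bar y_i$ be the mean of the first $2^i$ values. With independent uniform signs $\epsilon_k$, set in phase $i$
$$y_b=\bar y_i+Q^{-2}\xi_b,\qquad\xi_b=\sum_{2^i<k\le b}\frac{\epsilon_k}{b-k+1}.$$
Since $|\xi_b|\le Q$, we have $|y_b|\le1$. Leftover rounds use $\bar y_Q$ and cannot decrease regret.

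Write the average action of $j$ in segment $b$ as $\bar y_i+Q^{-2}v_b$. Phase $i$ increases $\min_x\sum_b(x-y_b)^2$ by
$$Q^{-4}\Big(\sum\xi_b^2-2^{-i-1}\big(\textstyle\sum\xi_b\big)^2\Big),$$
with both sums over that phase. Convexity within segments therefore gives
$$\frac{Q^4}{N\ell}\mathsf{Reg}(j,T)\ge\sum_{i<Q}2^{-i-2}\Big(\sum_{b\in\text{phase }i}\xi_b\Big)^2-\sum_{b\ge2}\Big(v_b\xi_b-\frac{v_b^2}2\Big).\tag{D.1}$$
The sum of the $\xi_b$ over phase $i$ has second moment $\sum_{k\le2^i}(1+\frac12+\dots+\frac1k)^2\ge c2^i(i+1)^2$. So the first term of (D.1) has expectation at least $cQ^3$. We show that each message adds only $O(Q)$ to the sum being subtracted.

*How much can be predicted.* Let $\mathcal F_b$ be generated by the signs up to $b$. Put
$$\Phi_b=\sum_{k\ge b}\big(\mathbb E[\xi_k\mid\mathcal F_b]\big)^2,\qquad\Phi^*=\max_b\Phi_b,$$
where $k$ ranges over the phase of $b$.

We have $\Phi_b=\|W\epsilon\|^2$, where $W$ is a finite section of the Hilbert matrix $(1/(k+k'+1))_{k,k'\ge0}$. Hilbert's inequality gives $\|W\|^2\le\pi^2<10$, and direct summation gives $\|W\|_F^2\le2(1+\ln n)\le4Q$. Gaussian linearization and $\cosh t\le e^{t^2/2}$ yield
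$$\mathbb Ee^{\Phi_b/40}\le\det(I-WW^\top/20)^{-1/2}\le e^{\|W\|_F^2/20}\le e^{Q/5}.$$
Consequently,
$$n\,\mathbb E(\Phi^*-80Q)_+\le40n^2e^{-2Q+Q/5}\le40.\tag{D.2}$$

*The gain between two messages.* Mark a segment if it begins a phase or if $j$ receives a message during it. Whether $b$ is marked is $\mathcal F_b$-measurable. Fix a marked segment $s$ and condition on $\mathcal F_s$. Let $s'$ be the next marked segment, or $n+1$ if there is none.

For $b\ge s$ in the same phase, let $\tilde v_b$ be the value that $v_b$ would take if no message arrived after segment $s$. These values are $\mathcal F_s$-measurable, and $v_b=\tilde v_b$ for $s\le b<s'$.

Put $\sigma_b=\sum_{s\le k\le b}\tilde v_k^2$. For $l\in\mathbb Z$, let $I_l=\{b:4^l\le\sigma_b<4^{l+1}\}$, and let $b_l$ be its first element when it is nonempty. The restriction of $\tilde v$ to $I_l$ has norm at most $2^{l+1}$, and
$$\sum_{s\le b<s'}v_b\xi_b=\sum_l\mathbf 1\{b_l<s'\}\Big(\sum_{b\in I_l}\tilde v_b\xi_b-\sum_{b\in I_l,\ b\ge s'}\tilde v_b\xi_b\Big).$$

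Condition the first inner sum on $\mathcal F_{b_l}$ and the second on $\mathcal F_{s'}$. The indicator is measurable in both cases. By Cauchy–Schwarz, each conditional mean is at most $2^{l+1}\sqrt{\Phi^*}$ in absolute value. Moreover, $b_l<s'$ implies $2^l\le\sqrt{\sigma_{s'-1}}$. Summing the geometric series gives
$$\mathbb E\Big[\sum_{s\le b<s'}\Big(v_b\xi_b-\frac{v_b^2}2\Big)\,\Big|\,\mathcal F_s\Big]\le\mathbb E\Big[8\sqrt{\sigma_{s'-1}\Phi^*}-\frac{\sigma_{s'-1}}2\,\Big|\,\mathcal F_s\Big]\le32\,\mathbb E[\Phi^*\mid\mathcal F_s].$$

*Conclusion.* There are at most $n$ marked segments, and at most $3C+Q$ in expectation. By (D.1) and (D.2),
$$\mathbb E[\mathsf{Reg}(j,T)]\ge\frac{N\ell}{Q^4}\Big(cQ^3-32\big(80Q(3C+Q)+40\big)\Big).$$
Take $Q=\lceil c_1\sqrt C\rceil$ with $c_1$ a large absolute constant. The right side is then at least $cNT2^{-Q}/Q$. For a sufficiently large $c_0$, this is at least $NTe^{-c_0\sqrt C}$, and the hypothesis ensures $2^Q\le T$. □

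*Proof of Theorem 6.* Let $n=\lceil54C\rceil^2\le T$, $\ell=\lfloor T/n\rfloor$ and $a=1/(4\sqrt n)$. Take
$$\phi(x)=\frac{x^2}2+\int_0^{(|x|-a)_+}\min\{2\sqrt n\,t,1\}\,dt .$$
This function is 1-strongly convex and has smoothness constant $1+2\sqrt n\le111C$. It satisfies $|x|-\phi(x)\le2a$ for all $x$.

Let $y_t$ be an independent uniform sign on each of $n$ segments of length $\ell$, and zero afterward. Call $y_tx-\phi(x)$ the gain of $x$. Khintchine's inequality gives $\mathbb E|\sum_{b\le n}\epsilon_b|\ge\sqrt{n/2}$ for independent signs. Since $T\le2n\ell$, the better of the points $\pm a$ has expected total gain at least
$$a\ell\sqrt{n/2}-n\ell a^2\ge\ell/9 .$$

Now fix a segment and condition on the earlier signs. If neither value of its sign causes a message to $j$ during the segment, the node's actions there do not depend on that sign. Its expected gain is then nonpositive. Otherwise a message arrives with probability at least $1/2$, and the gain is at most $2a\ell$.

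The node's expected total gain is therefore at most $4a\ell\cdot3C\le\ell/18$. Its expected regret is at least $N\ell/18\ge cNT/C^2$. □
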